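# An extrapolated proximal difference-of-convex algorithm can stall for an uncomputably long time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrapolated proximal difference-of-convex algorithm of Gao and Wen converges linearly when an auxiliary function has Kurdyka–Łojasiewicz exponent $1/2$. We show that the constants in this rate cannot be computed from the data, already for the $\ell_{1-2}$ and the logarithmic regularized least squares problems. Given $\underline\beta\in(0,1)$ and a ball of starting points, we construct for each problem one rational matrix and a segment of right-hand sides. On this segment the exponent is $1/2$, and the only stationary points are a strict saddle point and the global minimizer. Without extrapolation, the iterates converge to the minimizer at a linear rate that is uniform over the ball and the segment. With any extrapolation parameters such that $\beta_k\in[\underline\beta,1]$ for $k\ge2$, and from every point of the ball, they simulate a universal machine whenever the right-hand side encodes an input. They then converge to the minimizer if the machine halts, after a delay proportional to the halting time, and to the saddle point otherwise. The results concern exact arithmetic and degenerate data, and they do not cover restarts that reset $\beta_k$ to zero.

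**Keywords** Difference-of-convex optimization · Extrapolation parameters · Kurdyka–Łojasiewicz inequality · Lower bounds · Undecidability

**Mathematics Subject Classification** 65K05 · 90C26 · 90C60 · 03D35

## 1 Introduction

Many sparse recovery models are difference-of-convex (DC) problems of the form

$$\min\{\Psi(x):=f(x)+g_n(x)-g_s(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$, $g_n$, $g_s$ are finite convex functions, $\nabla f$ is Lipschitz continuous with modulus $L$, and $\Psi$ is level-bounded. Two standard examples have $f(x)=\frac12\|Ax-b\|^2$ and $L=\lambda_{\max}(A^TA)$. They are the $\ell_{1-2}$ regularized least squares problem [22], where

$$g_n(x)=\lambda\|x\|_1,\qquad g_s(x)=\lambda\|x\|,\tag{1.2}$$

and the logarithmic regularized least squares problem [3], where

$$g_n(x)=\frac\lambda\epsilon\|x\|_1,\qquad g_s(x)=\lambda\sum_{i=1}^n\Big[\frac{|x_i|}\epsilon-\log\Big(1+\frac{|x_i|}\epsilon\Big)\Big].\tag{1.3}$$

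To accelerate the proximal DC algorithm (PDCA) [10], Wen et al. [21] introduced the iteration

$$\begin{cases}y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad \xi^{k+1}\in\partial g_s(x^k),\\[2pt] x^{k+1}=\arg\min_x\big\{g_n(x)+\langle\nabla f(y^k)-\xi^{k+1},x\rangle+\frac L2\|x-y^k\|^2\big\},\end{cases}\tag{1.4}$$

with $x^{-1}=x^0$. PDCA is the case $\beta_k\equiv0$. The extrapolated proximal DC algorithm (EPDCA) of Gao and Wen [9] is (1.4) with

$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=ak^\omega+t_0,\qquad a>0,\quad\omega\in(0,1],\tag{1.5}$$

and with $\beta_k$ frozen at $\beta_K$ for $k>K$, so that $\sup_k\beta_k<1$. Following Liu et al. [15], they study it through the auxiliary function

$$H(x,\xi,y)=f(x)+g_n(x)-\langle x,\xi\rangle+g_s^*(\xi)+\frac\mu2\|x-y\|^2.\tag{1.6}$$

Suppose that $H$, for a suitable $\mu$, has Kurdyka–Łojasiewicz (KL) exponent $1/2$. Then by [9, Theorems 4.2 and 4.3] the iterates converge to a stationary point $x^*$, and there are $c_1>0$, $k_1>0$ and $\eta\in(0,1)$ with

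$$\|x^k-x^*\|<c_1\eta^k\quad\text{for all }k>k_1.\tag{1.7}$$

As is usual for rates obtained by the method of [1], no bound on $c_1$ or $k_1$ is given. A natural improvement would be to express them through the data, at least for the test problems (1.2) and (1.3) of [9].

Several lower bounds limit what such an estimate could look like. Extrapolation can slow the local convergence of forward–backward splitting [14], and it can increase the total work on sparse problems [8]. Du et al. [6] showed that randomly initialized gradient descent can need a number of steps exponential in the dimension to pass a chain of saddle points. Complexity-theoretic hardness is known for gradient descent on objectives given by circuits [7] and for online gradient descent [4]. Welper [20] made gradient descent follow a Turing machine with a tape of prescribed length. All of these results are compatible with an explicit, if large, bound in (1.7).

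Noncomputability is known in other settings. It occurs when the data are available only through approximations [12], and for fixed point iterations of general computable maps [17]. Freely designed piecewise affine maps can simulate Turing machines [2, 11, 18]. In our setting, however, the data are finitely many exact rational numbers, the matrix $A^TA$ is symmetric, and the iteration has a Lyapunov function and converges linearly.

In this paper, we show that no explicit version of (1.7) exists, and that on our examples extrapolation is the cause. Fix (1.2) or (1.3) with rational parameters, a rational $\underline\beta\in(0,1)$ and a radius $R$. Our contributions, stated in full in Theorem 5.1 and Corollary 5.1, are as follows.

- We construct one rational matrix $A$ and a segment of vectors $b$ for which $H$ has KL exponent $1/2$. The objective has exactly two stationary points, a strict saddle point and the global minimizer, and neither depends on $b$.
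- On this segment, PDCA converges to the minimizer from every $x^0$ with $\|x^0\|\le R$. The rate is linear, with constants independent of $b$ and $x^0$.
- Let $b$ encode an input of a fixed universal machine. For every such $x^0$, and every sequence with $\beta_0,\beta_1\in[0,1]$ and $\beta_k\in[\underline\beta,1]$ for $k\ge2$, iteration (1.4) converges to the minimizer if and only if the machine halts. The delay is proportional to the halting time. Hence no algorithm computes valid constants in (1.7) from $b$.

The dimension is fixed, and there is only one saddle point. A random starting point in the ball does not help, and neither does tuning $\omega$ or $K$.

We borrow two ideas. The encoding of stacks by points of a Cantor set comes from [11, 18]. Weights of rapidly decreasing size were used in [19] to make a symmetric network imitate a directed one. The new mechanism is that the term $-\beta_kx^{k-1}$ in $y^k$ keeps a decaying pulse moving in one direction around a ring of coordinates, and also supplies the threshold that performs the computation.

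Section 2 collects notation and describes the machine. Section 3 constructs the problem, and Sect. 4 analyzes the iterates. The lower bounds for (1.2) and (1.3) are derived in Sect. 5, and Sect. 6 contains closing remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $J=\mathbf 1\mathbf 1^T$, and $[t]_+=\max\{t,0\}$. Scalar functions and inequalities act on vectors entrywise. The symbol $\partial$ denotes the limiting subdifferential, and $g_s^*$ is the conjugate of $g_s$.

A point $x$ is *stationary* for (1.1) if $0\in\nabla f(x)+\partial g_n(x)-\partial g_s(x)$. It is a *strict saddle point* if, in addition, there is a vector $v$ with $\Psi(x+tv)\le\Psi(x)-t^2$ for all small $t>0$.

**Definition 2.1** (*KL exponent* $1/2$) A proper closed function $\varphi$ has KL exponent $1/2$ if each $x^*\in\operatorname{dom}\partial\varphi$ admits $C,\varrho>0$ such that
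$$\varphi(x)-\varphi(x^*)\le C\operatorname{dist}(0,\partial\varphi(x))^2$$
whenever $\|x-x^*\|<\varrho$ and $\varphi(x^*)<\varphi(x)<\varphi(x^*)+\varrho$.

The condition holds automatically at points where $0\notin\partial\varphi(x^*)$ [13, Lemma 2.1].

A *two-stack machine* has a finite set $\mathcal Q$ of states and two stacks. Each stack is an infinite sequence of bits with finitely many ones. In state $q$ the machine pops the top bit $\tau$ of a designated stack $i(q)\in\{1,2\}$. Depending on $(q,\tau)$, it then pushes a bit on one of the stacks and changes state. It starts in a fixed state, with zeros on stack 1 and the input on stack 2. It *halts* when it enters a distinguished state $q_H$, which it never leaves.

Such machines simulate Turing machines with tape alphabet $\{0,1\}$, the two stacks holding the two halves of the tape. A move to the right takes one step, and a move to the left takes two. By the existence of universal machines [16], we can therefore fix a two-stack machine whose set of halting inputs is undecidable. We may assume that its first two steps are made in states other than $q_H$, and that each pops a zero from stack 1 and pushes it back.

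From now on, $\underline\beta\in(0,1)$ is a fixed rational number and $\nu:=\underline\beta/100$. We identify a stack $(\tau_0,\tau_1,\dots)$, listed from the top, with the rational number
$$s=(1-\nu)\sum_{j\ge0}\tau_j\nu^j.$$
Then $s\in[0,\nu]$ if $\tau_0=0$, and $s\in[1-\nu,1]$ if $\tau_0=1$. Pushing $\tau$ is the affine map $s\mapsto(1-\nu)\tau+\nu s$, and popping $\tau$ is its inverse. A *configuration* is a triple $(q,s_1,s_2)$.

Let $\Sigma\subset[0,1]\cap\mathbb Q$ be the set of all stack values. For $\sigma\in\Sigma$, let $T(\sigma)\in\{2,3,\dots,\infty\}$ be the number of steps after which the machine with input $\sigma$ halts.

## 3 Construction of the problem

We first build a normalized problem with $L=1$ and $g_n=\|\cdot\|_1$. It will be rescaled in Sect. 5. Let $N$ be the 30th power of a large integer, put $\gamma=N^{-3/10}$, and consider two cases:

$$\begin{aligned}&\text{Case I:}&&\delta=N^{-1/2},&&g_s(x)=\|x\|;\\&\text{Case II:}&&\delta=N^{-1/6},&&g_s(x)=\textstyle\sum_i\big[|x_i|-\delta^{-1}\log(1+\delta|x_i|)\big].\end{aligned}$$

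In both cases $\gamma$ and $\delta$ are rational, and as $N\to\infty$,
$$\gamma^2=o(\delta),\qquad\delta^2\le N^{-1/3}=o(\gamma),\qquad\gamma N^{1/4}=o(1).\tag{3.1}$$

The variable $x=(x_{[1]},\dots,x_{[N]})$ consists of $N$ *copies* $x_{[l]}\in\mathbb R^{n_0}$. A bar denotes the average over the copies. For a symmetric matrix $W$ and a vector $e$ defined below, let
$$f(x)=\tfrac12\langle x,Qx\rangle-\langle c,x\rangle,\qquad(Qx)_{[l]}=x_{[l]}-W\bar x,\qquad c_{[l]}=\mathbf 1+e.\tag{3.2}$$

Put $S(t)=[t]_++\min\{t+2,0\}$, which is the soft thresholding of $1+t$ at level one. The function $S$ is 1-Lipschitz and equals $[t]_+$ for $t\ge-2$. With $F^k:=W\bar x^k$, iteration (1.4) becomes
$$x^{k+1}_{[l]}=S\big((1+\beta_k)F^k-\beta_kF^{k-1}+e+\xi^{k+1}_{[l]}\big).\tag{3.3}$$
We call the vector inside $S$ the *argument at time* $k+1$. Stationary points are the constant solutions of (3.3).

Each copy has the form $(p,r,h)$, with a *starter* $p$, a *ring* $r$ and a scalar *switch* $h$. The pair $(r,h)$ is the *core*. Subscripts $p$, $r$, $h$, $c$ select the corresponding entries of a vector.

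**The ring.** Let $m=8|\mathcal Q|$, and divide $\mathbb R^m$ into blocks of length four indexed by $\mathcal Q\times\{0,1\}$. For a configuration $(q,s_1,s_2)$, put $\pi_1=s_{i(q)}$ and $\pi_0=1-s_{i(q)}$. Its *code* $z\in\mathbb R^m$ has the blocks
$$z_{(q,\tau)}=(\pi_\tau+\nu)\mathbf 1+\nu(0,1,s_1,s_2),\qquad z_{(q',\tau)}=\nu\mathbf 1\quad(q'\ne q).$$

The *current block* is $(q,\tau)$, where $\tau$ is the top bit of stack $i(q)$. Its entries lie in $[1,1+2\nu]$, and all other entries lie in $[\nu,3\nu]$. Thus any vector
$$u=[z-t\mathbf 1]_+\quad\text{with}\quad t\in[3\nu,\tfrac12]\tag{3.4}$$
is supported on the current block and has entries in $[\frac12,1]$ there. In particular, $2\le\mathbf 1^Tu\le4$.

Define $D(w_0,\dots,w_j)=(w_1-w_0,\dots,w_j-w_0)$. Applied to the current block of $u$, the map $D$ gives $\nu(1,s_1,s_2)$, whatever the value of $t$. The code of the next configuration is $z^+=Z_{q,\tau}(1,s_1,s_2)^T$ for a rational matrix $Z_{q,\tau}$. Hence the rational matrix $P$ with column blocks $\nu^{-1}Z_{q,\tau}D$ satisfies
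$$Pu=z^+$$
for every configuration and every $u$ in (3.4).

Let $M=1+\max_{i,j}|P_{ij}|$. We say that $v=(u,u_*)\in\mathbb R^{m+1}$ *represents* a configuration if $u$ is as in (3.4) and $2M\le u_*\le4M$. Define the square matrices of order $m+1$
$$B_0=I+J,\qquad B_1=\begin{pmatrix}P&0\\M\mathbf 1^T&0\end{pmatrix},\qquad B_2=\frac18\begin{pmatrix}J&0\\0&0\end{pmatrix}.$$

The ring consists of four *layers* $\mathbb R^{m+1}$, indexed modulo 4. Let $\iota_jv$ be the ring vector that equals $v$ on layer $j$ and vanishes elsewhere. For $\rho>0$, let $W_r$ be the symmetric matrix with blocks
$$(W_r)_{j,j}=\rho B_0,\quad(W_r)_{j+1,j}=\rho^2B_1,\quad(W_r)_{j+2,j}=\rho^4B_2,\quad(W_r)_{j-1,j}=\rho^2B_1^T.$$

**Lemma 3.1** *The following holds for all sufficiently small $\rho$. Let $v'$ and $v$ represent two consecutive configurations, and let $\varpi\in[1,4]$. Let $\Theta$ be a diagonal matrix with entries in $[\underline\beta/2,1]$ that are equal on the first $m$ coordinates of layer $j+1$. Then $W_r\iota_{j-1}v'\ge0$, $W_r\iota_jv\ge0$, and*
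$$\big[\varpi\rho^2W_r\iota_jv-\Theta W_r\iota_{j-1}v'\big]_+=\varpi\rho^4\iota_{j+1}v^+,\tag{3.5}$$
*where $v^+$ represents the next configuration.*

*Proof* For every representing vector $v=(u,u_*)$ we have
$$\begin{aligned}&B_0v\ge2\cdot\mathbf 1,&&B_1v=(z^+,M\mathbf 1^Tu)\ge\nu\mathbf 1,\\&B_2v=\tfrac18(\mathbf 1^Tu)(\mathbf 1,0),&&B_1^Tv=(P^Tu+Mu_*\mathbf 1,0)\ge2(\mathbf 1,0).\end{aligned}$$
The last inequality uses $2M^2-4(M-1)\ge2$. This proves the two sign claims. All four vectors are also bounded by a constant independent of $\rho$ and of the configuration.

On layers $j$, $j+2$ and $j+3$, the vector in brackets in (3.5) equals, respectively,
$$\varpi\rho^3B_0v-\rho^2\Theta B_1v',\qquad\varpi\rho^6B_2v-\rho^2\Theta B_1^Tv',\qquad\varpi\rho^4B_1^Tv-\rho\,\Theta B_0v',$$
where $\Theta$ stands for its relevant block. These vectors are nonpositive for small $\rho$. Note that the last entry of the second one is zero.

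On layer $j+1$, let $\theta$ be the common entry of $\Theta$. There the vector in brackets equals
$$\varpi\rho^4\big(z^+-t\mathbf 1,\ M\mathbf 1^Tu\big),\qquad t=\frac{\theta\,\mathbf 1^Tu'}{8\varpi}\in\Big[\frac{\underline\beta}{32},\frac12\Big]\subset\Big[3\nu,\frac12\Big].$$
Its positive part has the required form. □

**The starter.** Let $p=(p_0,\dots,p_6)$, where $p_0,\dots,p_4\in\mathbb R$ and $p_5,p_6\in\mathbb R^3$. Thus $n_0=4m+16$. We call $p_0$ the *anchor* and $p_1,\dots,p_6$ the *stages*. The symmetric matrix $W_p$ has diagonal blocks $\rho I$. Its only nonzero blocks below the diagonal are
$$(W_p)_{1,0}=-\rho^2,\qquad(W_p)_{j+1,j}=\rho^2\ \ (j=1,2,3),\qquad(W_p)_{5,4}=\rho^2\mathbf 1,\qquad(W_p)_{6,5}=\rho^2I.$$

For $\sigma\in[0,1]$, the vector $e$ vanishes on the core, and
$$e_p=\big(1,\ \rho^3/\nu,\ -\rho^5,\ -\rho^7,\ -\rho^9,\ -\rho^{11}(2,1,2-\sigma),\ -\rho^{13}\mathbf 1\big).$$
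This is the only place where $\sigma$ enters the problem.

**Lemma 3.2** *For all sufficiently small $\rho$, all $\sigma\in[0,1]$ and all $\{\beta_k\}\subset[0,1]$, consider the isolated starter*
$$\mathring p^{k+1}=S\big(W_p\big((1+\beta_k)\mathring p^k-\beta_k\mathring p^{k-1}\big)+e_p\big),\qquad\mathring p^0=\mathring p^{-1}=0.$$
*The argument of stage $j$ is at least $\rho^{13}$ at time $j$, and it lies in $[-1,-\rho^{13}/2]$ at all other times. Moreover,*
$$\mathring p^1_1=\rho^3/\nu,\qquad\mathring p^2_2=(1+\beta_1-\nu)\rho^5/\nu.\tag{3.6}$$
*At the unique fixed point of $p\mapsto S(W_pp+e_p)$, the arguments of all stages lie in $[-1,-\rho^{13}/2]$.*

*Proof* We show by induction on $k\ge1$ that $\mathring p_0^k=1+O(\rho)$, that stage $j$ vanishes for $k\ne j$, and that the entries of $\rho^{-2j-1}\mathring p_j^j$ lie in $[\nu^{-1}-2(j-1),\,2^{j-1}\nu^{-1}]$. This holds for $\mathring p^1=[e_p]_+$, and the claim on the anchor is preserved because $W_p=O(\rho)$.

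At times $k+1\ge2$, the anchor contributes at most $-\rho^2(1-O(\rho))$ to the argument of stage 1. All other terms are $O(\rho^3)$.

For $j\ge2$, the entries of $e_p$ on stage $j$ lie in $[-2\rho^{2j+1},-\rho^{2j+1}]$, while stages $j$ and $j+1$ contribute $O(\rho^{2j+2})$. Stage $j-1$ contributes a nonpositive amount, except at time $j$. At that time it contributes $(1+\beta_{j-1})\rho^2\mathring p^{j-1}_{j-1}$, and stages $j$ and $j+1$ contribute nothing. Since $\nu^{-1}\ge100$, this completes the induction and gives the stated bounds and (3.6).

Finally, the map $p\mapsto S(W_pp+e_p)$ is a contraction. Its fixed point has $p_0=1/(1-\rho)$ and zero stages, and the bounds follow by substitution. □

We now fix a rational $\rho\in(0,\nu]$ so small that both lemmas apply and
$$W_p\succ0,\qquad W_r\succ0,\qquad W_r\mathbf 1\ge\rho\mathbf 1,\qquad\|W_p\|_\infty,\ \|W_r\|_\infty\le\frac1{200\sqrt{n_0}}.\tag{3.7}$$
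Here $\|\cdot\|_\infty$ is the largest absolute row sum.

**The couplings.** Let $\chi$ be the indicator vector of the blocks $(q_H,0)$ and $(q_H,1)$ in all four layers. For a parameter $\kappa\in[0,1/N]$, put
$$W_c=\begin{pmatrix}W_r&\kappa\chi\\\kappa\chi^T&1-\delta/2\end{pmatrix}.$$

Let $v_5$ and $v_6$ represent the configurations after zero steps and after one step on input $\sigma$, with $t=\frac12$ and $u_*=2M$. Their current blocks do not depend on $\sigma$. Hence there are rational matrices $V_5,V_6$ such that $V_j(1,\sigma)^T$ is the core vector $(\iota_jv_j,0)$. Define a matrix $G$ by
$$Gp=\gamma\nu\rho^{-3}p_1\mathbf 1-\gamma\nu\rho^{-5}p_2W_c\mathbf 1+\kappa\rho^{-11}W_cV_5Dp_5+\kappa\rho^{-13}W_c(\rho^2V_6-W_cV_5)Dp_6,\tag{3.8}$$
and set
$$W=\begin{pmatrix}W_p&G^T\\G&W_c\end{pmatrix}.$$

**Remark 3.1** (i) The parameters are chosen in the order $\rho$, $N$, $\kappa$. The matrix $W$ is rational when $\kappa$ is, and it does not depend on $\sigma$.

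(ii) Averaging over $N$ copies makes the influence of $x^0$ small. In the presence of extrapolation, the first two terms of (3.8) then set the core exactly to zero. The last two terms load the input. The switch is the unstable direction at the saddle point, and it is disturbed only when the machine halts.

## 4 Convergence analysis

Fix $R_0>0$. A *run* is a sequence generated by (3.3) with $\sigma\in[0,1]$, $\|x^0\|\le R_0N^{1/6}$, $\{\beta_k\}\subset[0,1]$, and any choice of subgradients.

Throughout this section $N$ is sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, uniformly in $\kappa$, the run, the time and the copy. Constants denoted by $C$ may depend on $N$ and $\kappa$, but not on the run or the time.

Let $\hat h\in\mathbb R^n$ be the unit vector with entries $N^{-1/2}$ at the $N$ switches. Put
$$d_k=\|x^k-x^{k-1}\|,\qquad E_k=\Psi(x^k)+\tfrac12d_k^2.$$

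**Lemma 4.1** *We have $Q\succeq\frac\delta4I$ and $\lambda_{\max}(Q)=1$. Every run satisfies*
$$E_{k+1}\le E_k-\tfrac\delta8d_k^2.\tag{4.1}$$

*Proof* The matrix $W$ differs from $\operatorname{diag}(W_p,W_r,1-\delta/2)$ by off-diagonal blocks of size $O(\gamma)$. Thus $W\succ0$. Since $Qx=x$ whenever $\bar x=0$, we get $\lambda_{\max}(Q)=1$. For $w\perp\hat h$, (3.2) and (3.7) give
$$\langle\hat h,Q\hat h\rangle=\delta/2,\qquad\langle w,Qw\rangle\ge0.9\|w\|^2,\qquad|\langle w,Q\hat h\rangle|\le O(\gamma)\|w\|.\tag{4.2}$$
As $\gamma^2=o(\delta)$, it follows for $x=w+t\hat h$ that
$$\langle x,Qx\rangle\ge\tfrac12\|w\|^2+\tfrac\delta4t^2.\tag{4.3}$$

For (4.1) we follow [21], but keep the curvature of $f$. Strong convexity of the subproblem in (1.4) gives
$$g_n(x^{k+1})+\langle\nabla f(y^k)-\xi^{k+1},x^{k+1}-x^k\rangle+\tfrac12\|x^{k+1}-y^k\|^2+\tfrac12d_{k+1}^2\le g_n(x^k)+\tfrac12\|x^k-y^k\|^2.$$
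Expand the quadratic $f$ around $y^k$, and use $Q\preceq I$ and the convexity of $g_s$. This yields
$$E_{k+1}\le\Psi(x^k)+\tfrac12\langle x^k-y^k,(I-Q)(x^k-y^k)\rangle\le\Psi(x^k)+\tfrac12\big(1-\tfrac\delta4\big)d_k^2.\qquad\square$$

Let $\mathcal B$ be the half-space on which the average anchor is at least $\frac12$. On $\mathcal B$ we have $\|x\|\ge\sqrt N/2$, the function $g_s$ is twice continuously differentiable, and
$$0\preceq\nabla^2g_s(x)\preceq2\delta I,\qquad(\nabla g_s(x))_i=\psi_x(x_i).\tag{4.4}$$
Here $\psi_x(t)=t/\|x\|$ in Case I and $\psi_x(t)=\delta t/(1+\delta|t|)$ in Case II. The function $\psi_x$ is odd, increasing and $2\delta$-Lipschitz.

At any point of $\mathbb R^n$, all subgradients of $g_s$ have entries in $[-1,1]$. In every run $\|\xi^1\|\le\max\{1,R_0\}$, so the Cauchy–Schwarz inequality and (3.1) give
$$\bar x^0=o(\gamma),\qquad\frac1N\sum_l\|\xi^1_{[l]}\|=o(\gamma).\tag{4.5}$$

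**Lemma 4.2** *Every run has the following properties.*

(i) *$\|x^k\|=O(N^{3/4})$ and $\bar p^k=\mathring p^k+o(1)$ for $k\ge0$, and $x^k\in\mathcal B$ for $k\ge1$.*

(ii) *For $k\ge2$ and in every copy, $r^k\ge0$ and $\|(p^k,r^k)\|\le1.1$. Stage $j$ is positive if $k=j$ and zero otherwise.*

*Every stationary point lies in $\mathcal B$, has norm $O(N^{3/4})$, a nonnegative ring and zero stages. The set of stationary points does not depend on $\sigma\in[0,1]$.*

*Proof* By (4.1), each iterate $x$ satisfies $\Psi(x)\le\Psi(x^0)=O(N)$. Since $\|x\|_1\ge\langle\mathbf 1,x\rangle$, we obtain
$$\tfrac12\langle x,Qx\rangle\le N\langle e,\bar x\rangle+g_s(x)+O(N).$$
With $w$ as in (4.3), we have $N\langle e,\bar x\rangle\le O(\sqrt N)\|w\|$. Hence $\frac\delta8\|x\|^2\le g_s(x)+O(N)$. Now $g_s(x)\le\|x\|$ in Case I, and $g_s(x)\le\sqrt n\|x\|$ in Case II. In both cases $\|x\|=O(N^{3/4})$. By (3.1), the off-diagonal blocks of $W$ therefore contribute only $o(1)$ to $F^k$.

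By (3.3), (3.7) and induction, the starter and ring entries of $x^k$ are at most 3 in absolute value for $k\ge1$. On these coordinates, the entries of $(1+\beta_k)F^k-\beta_kF^{k-1}$ are at most $9/(200\sqrt{n_0})+o(1)$ in absolute value.

The average of $|\xi^{k+1}|$ over the anchors is $o(1)$. In Case I this follows from $\|\xi^{k+1}\|\le1$. In Case II it follows from (4.5) and $|\xi_i^{k+1}|\le\delta|x_i^k|$. Hence $x^{k+1}\in\mathcal B$. By (4.4), the starter and ring entries of $\xi^{k+1}$ are then $O(\delta)$ for $k\ge1$. Consequently, for $k\ge2$, the ring arguments exceed $-2$, and $(p^k,r^k)$ is within $0.045+o(1)$ of $([e_p]_+,0)$. This gives the first two claims of (ii).

The averages $\bar p^k$ obey the recursion of Lemma 3.2 up to errors $o(1)$. Since $3\|W_p\|_\infty<1$, we get $\bar p^k=\mathring p^k+o(1)$ uniformly in $k$. From time 2 on, the starter arguments in every copy are thus within $o(1)$ of those in Lemma 3.2. This proves the claim on the stages.

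Let $x$ be stationary, with associated $\xi\in\partial g_s(x)$. Pairing the stationarity condition with $x$ gives $\langle x,Qx\rangle\le N\langle e,\bar x\rangle+\langle\xi,x\rangle$, and $\langle\xi,x\rangle$ obeys the bounds used above for $g_s(x)$. Hence $\|x\|=O(N^{3/4})$. The largest absolute value $Y$ of a starter or ring entry satisfies $Y\le Y/200+2+o(1)$, so $Y\le3$. The remaining estimates apply as before, with the fixed point of Lemma 3.2 in place of $\mathring p^k$. The stage arguments stay in $[-2,0]$ when $\sigma$ varies in $[0,1]$, so $x$ stays stationary. □

We record one consequence of (ii). If $k\ge2$ and all switches of $x^k$ lie in $[0,\frac13]$, then $\|x^k\|\le\frac43\sqrt N$. In both cases it follows that
$$\psi_{x^k}(t)\ge\tfrac34\delta t\quad\text{for }0\le t\le\tfrac13.\tag{4.6}$$

We next determine the stationary points.

**Proposition 4.1** *For all sufficiently small $\kappa$ and all $\sigma\in[0,1]$, the following statements hold.*

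(i) *$\Psi$ has exactly two stationary points, a strict saddle point $x^{\rm sad}$ and the global minimizer $x^{\min}$. The point $x^{\rm sad}$ does not depend on $\kappa$ and vanishes outside the anchors. The switches of $x^{\min}$ are at least $\frac34h^\circ$, where $h^\circ\ge1$ in Case I and $h^\circ=1/\delta$ in Case II.*

(ii) *$\Psi$ has KL exponent $1/2$, with constants at these two points that are independent of $\sigma$. For each $\mu>0$, the function $H$ in (1.6) has KL exponent $1/2$.*

*Proof* (i) At a stationary point $x$, every copy is a fixed point of the contraction $v\mapsto S(W\bar x+e+\psi_x(v))$. So all copies are equal. By Lemma 4.2 the stages vanish, and
$$\begin{gathered}(1-\rho)p_0=1+\psi_x(p_0),\qquad r=[W_rr+\kappa h\chi+\psi_x(r)]_+,\\h=S\big((1-\tfrac\delta2)h+\kappa\langle\chi,r\rangle+\psi_x(h)\big).\end{gathered}$$
If $h<0$, the last equation gives $\frac\delta2h\ge2+\psi_x(h)\ge1$, which is absurd. Thus $h\ge0$.

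Let $\kappa=0$. Then $r=0$, because its equation is a contraction. If $h=0$, the first equation determines $p_0\in[1,1.1]$. Call the resulting point $x^{\rm sad}$. Substitution in (3.3) shows that it is stationary for every $\kappa$. If $h>0$, then $\psi_x(h)=\delta h/2$, which determines a second point $x^\circ$ with switch $h^\circ$. In Case I,
$$\|x^\circ\|=2/\delta,\qquad p_0=(1-\rho-\delta/2)^{-1},\qquad h^\circ=(4-p_0^2)^{1/2}\ge\sqrt2.$$
In Case II, $h^\circ=1/\delta$. By boundedness and closedness, as $\kappa\to0$ the stationary points accumulate only at $x^{\rm sad}$ and $x^\circ$.

Put $\Phi=f-g_s$. Direct computation gives the following values of $\langle\hat h,\nabla^2\Phi\,\hat h\rangle$.

| | at $x^{\rm sad}$ | at $x^\circ$ |
|---|---|---|
| Case I | $\delta/2-\delta/p_0\le-\delta/4$ | $\delta(h^\circ)^2/8\ge\delta/4$ |
| Case II | $-\delta/2$ | $\delta/4$ |

By (4.2) and (4.4), the Hessian is at least $0.8I$ on $\hat h^\perp$, and its mixed block has norm $O(\gamma+\delta)=o(\sqrt\delta)$. Define an orthogonal matrix by $\Omega=I$ at $x^\circ$ and $\Omega=I-2\hat h\hat h^T$ at $x^{\rm sad}$. At both points, $\langle\Omega v,\nabla^2\Phi\,v\rangle\ge\frac\delta8\|v\|^2$ for all $v$. By continuity, each point is the center of an open ball $U\subset\mathcal B$, of radius less than one, such that for all small $\kappa$
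$$\langle\Omega(x-x'),\nabla\Phi(x)-\nabla\Phi(x')\rangle\ge\tfrac\delta{16}\|x-x'\|^2\quad(x,x'\in U).\tag{4.7}$$
The switch entries of $\nabla\Phi(x^{\rm sad})$ equal $-1$, so we may assume that they are negative on the ball around $x^{\rm sad}$.

Let $x^*$ be $x^{\rm sad}$, or any stationary point in the ball around $x^\circ$. We claim that on the corresponding ball
$$\|x-x^*\|\le\tfrac{16}\delta\|\zeta\|\quad\text{for all }\zeta\in\partial\Psi(x)=\nabla\Phi(x)+\partial\|x\|_1.\tag{4.8}$$
The vector $\Delta=\zeta-\nabla\Phi(x)+\nabla\Phi(x^*)$ is a subgradient of $\|\cdot\|_1$ at $x$ minus one at $x^*$. Hence $\langle x-x^*,\Delta\rangle\ge0$. When $\Omega=I$, adding this to (4.7) proves (4.8).

Now let $x^*=x^{\rm sad}$. If some switch of $x$ is negative, the corresponding entry of $\zeta$ is below $-1$, and (4.8) is trivial. Otherwise $\langle\hat h,x-x^*\rangle\ge0$. The switch entries of $\Delta$ are nonpositive, so $\langle\Omega(x-x^*),\Delta\rangle\ge0$. Again (4.8) follows from (4.7).

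By (4.8), each ball contains at most one stationary point. For small $\kappa$ there are none outside the balls. The function $t\mapsto\Psi(x^{\rm sad}+t\hat h)$, $t\ge0$, has zero first derivative and negative second derivative at $t=0$. So $x^{\rm sad}$ is a strict saddle point. Since $\Psi$ is coercive, it has a global minimizer $x^{\min}$. This must be the other stationary point, and it tends to $x^\circ$ as $\kappa\to0$.

(ii) The function $\Psi+\|\cdot\|^2$ is convex on $U$. Therefore (4.8) gives
$$\Psi(x)-\Psi(x^*)\le\langle\zeta,x-x^*\rangle+\|x-x^*\|^2\le C\|\zeta\|^2.\tag{4.9}$$

The subgradients of $H$ at $(x,\xi,y)$ are the vectors
$$\big(\nabla f(x)+s-\xi+\mu(x-y),\ x'-x,\ \mu(y-x)\big),\qquad s\in\partial\|x\|_1,\quad\xi\in\partial g_s(x').$$
So $0\in\partial H$ only at the two points $(x^*,\nabla g_s(x^*),x^*)$, where $H=\Psi(x^*)$. Near such a point it suffices to consider subgradients of small norm $\varrho$. Then $x'$ is near $x^*$, $\xi=\nabla g_s(x')$, and $\operatorname{dist}(0,\partial\Psi(x))\le C\varrho$. Moreover,
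$$H(x,\xi,y)=\Psi(x)+\big[g_s(x)-g_s(x')-\langle\xi,x-x'\rangle\big]+\tfrac\mu2\|x-y\|^2\le\Psi(x)+\big(\delta+\tfrac1{2\mu}\big)\varrho^2.$$
The claim follows from (4.9). □

From now on, a positive $\kappa$ is assumed small enough for Proposition 4.1. The values $\Psi(x^{\rm sad})$ and $\Psi(x^{\min})$ do not depend on $\sigma$, because stage 5 vanishes at both points.

**Lemma 4.3** *Every run converges to $x^{\rm sad}$ or to $x^{\min}$. For each $\vartheta>0$ there are $C>0$ and $\eta\in(0,1)$ with the following property. If a run has $E_{k_0}\le\Psi(x^{\rm sad})-\vartheta$ for some $k_0\ge1$, then*
$$\|x^k-x^{\min}\|\le C\eta^{k-k_0}\quad\text{for all }k\ge0.$$

*Proof* For $k\ge1$, the optimality condition in (1.4) shows that
$$(Q-I)(x^{k+1}-y^k)+\nabla g_s(x^k)-\nabla g_s(x^{k+1})\in\partial\Psi(x^{k+1}).$$
This vector has norm at most $2(d_k+d_{k+1})$. By (4.1), $d_k\to0$, so all accumulation points are stationary. There are only two such points and the steps tend to zero, so the bounded sequence $\{x^k\}$ converges.

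Consider the compact set of pairs $(x,\sigma)\in\mathcal B\times[0,1]$ with $\Psi(x)\le\Psi(x^{\rm sad})-\vartheta$. On this set, $\operatorname{dist}(0,\partial\Psi(x))$ is bounded away from zero outside any neighborhood of $x^{\min}$. Hence $\Psi(x)-\Psi(x^{\min})\le C\operatorname{dist}(0,\partial\Psi(x))^2$ on the whole set, by (4.9).

With $\mathcal E_k=E_k-\Psi(x^{\min})$, we obtain for $k\ge k_0$
$$\mathcal E_{k+2}\le\mathcal E_{k+1}\le C(d_k^2+d_{k+1}^2)\le\tfrac{8C}\delta(\mathcal E_k-\mathcal E_{k+2}).$$
Thus $\mathcal E_k$ and $d_k\le(8\mathcal E_k/\delta)^{1/2}$ decay geometrically from $k_0$ on, with uniform constants. Summing the steps proves the estimate for $k\ge k_0$. For $k<k_0$ it follows from boundedness. □

The next lemma describes the first three iterations. The two algorithms part ways at the third.

**Lemma 4.4** *In every run, $\bar h^k=o(1)$ for $k\le2$, and $F^2_c=\nu\gamma W_c\mathbf 1+o(\gamma)$. In every copy, the core argument at time 3 is*
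$$(1+\beta_2)\nu\gamma W_c\mathbf 1-\beta_2\gamma\mathbf 1+o(\gamma).\tag{4.10}$$

*Proof* By (4.5), $F^0=o(\gamma)$. Since $e$ vanishes on the core, the core entries of $x^1$ are $O(1)$, and their absolute values have average $o(\gamma)$. By (4.4), the core entries of $\xi^2$ are $O(\delta)$, and their absolute values also have average $o(\gamma)$.

Lemma 4.2(i), (3.6) and (3.8) give
$$G\bar p^1=\gamma\mathbf 1+o(\gamma),\qquad G\bar p^2=-(1+\beta_1-\nu)\gamma W_c\mathbf 1+o(\gamma).$$
Hence $F_c^1=\gamma\mathbf 1+o(\gamma)$. By (3.3), $\bar x_c^2=(1+\beta_1)\gamma\mathbf 1+o(\gamma)$, and each core entry of $x^2$ is $O(\gamma+\delta)$. It follows that
$$F^2_c=W_c\bar x_c^2+G\bar p^2=\nu\gamma W_c\mathbf 1+o(\gamma).$$
Each core entry of $\xi^3$ is $O(\delta\gamma+\delta^2)=o(\gamma)$. This proves (4.10). □

**Theorem 4.1** (Convergence without extrapolation) *There are $C>0$ and $\eta\in(0,1)$ such that every run with $\beta_k\equiv0$ satisfies $\|x^k-x^{\min}\|\le C\eta^k$ for all $k\ge0$.*

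*Proof* By (4.10), all switches of $x^3$ are at least $\nu\gamma/2$. For $k\ge3$, the argument of the $l$th switch at time $k+1$ is
$$(1-\tfrac\delta2)\bar h^k+\kappa\langle\chi,\bar r^k\rangle+(G\bar p^k)_h+\psi_{x^k}(h^k_{[l]}).$$
The second term is nonnegative. The third is $O(\kappa)=o(\gamma)$ for $k=5,6$ and zero otherwise. So all switches remain positive. If $x^k\to x^{\rm sad}$, then (4.6) gives $\bar h^{k+1}\ge(1+\delta/4)\bar h^k>0$ for all large $k$, a contradiction. Hence $x^k\to x^{\min}$.

The admissible triples $(x^0,\xi^1,\sigma)$ form a compact set. On it, the functions $E_k$ are continuous and decrease to $\Psi(x^{\min})$. By Dini's theorem they converge uniformly. Thus Lemma 4.3 applies with $\vartheta=\frac12(\Psi(x^{\rm sad})-\Psi(x^{\min}))$ and a common $k_0$. □

We call a run *extrapolated* if $\sigma\in\Sigma$ and $\beta_k\ge\underline\beta$ for all $k\ge2$. For such a run, write $T=T(\sigma)$ and define
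$$\alpha_5=\kappa,\qquad\alpha_{k+1}=(1+\beta_k)\rho^2\alpha_k.$$

**Proposition 4.2** (Exact simulation) *In an extrapolated run, the core vanishes at times 3, 4 and 5, and it is the same in all copies from time 3 on. There are vectors $v_k$, representing the configuration after $k-5$ steps on input $\sigma$, such that*
$$F_c^k=\alpha_kW_c(\iota_kv_k,0)\quad\text{for }5\le k\le T+5.\tag{4.11}$$
*Moreover, $h^6=0$, and $(r^k,h^k)=(\alpha_k\iota_kv_k,0)$ for $7\le k\le T+5$.*

*Proof* The entries of $W_c\mathbf 1$ lie in $[\rho,2]$, and $4\nu<\underline\beta\le\beta_2$. So the entries of (4.10) lie in $(-2,0)$, and the core vanishes at time 3. By Lemma 4.2(ii), $G\bar p^3=G\bar p^4=0$. The core argument at time 4 is therefore $-\beta_3F_c^2$, whose entries lie in $(-2,0)$ by Lemma 4.4. At time 5 the core argument is zero. Thus the core vanishes at times 4 and 5. By (3.3) and (4.4), equal cores stay equal.

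Since the core vanishes at times 3 and 4, the argument of stage 5 at time 5 is exactly
$$(1+\beta_4)\rho^2\bar p_4^4\mathbf 1-\rho^{11}(2,1,2-\sigma).$$
It is positive by Lemma 4.2, so $Dp_5^5=\rho^{11}(1,\sigma)$. In the same way, $p_6^6=(1+\beta_5)\rho^2p_5^5-\rho^{13}\mathbf 1$, so $Dp_6^6=(1+\beta_5)\rho^{13}(1,\sigma)$.

By (3.8), $F_c^5=\kappa W_cV_5(1,\sigma)^T$. This vector is nonnegative by Lemma 3.1, and its switch entry is zero. The core at time 6 is thus $(1+\beta_5)F_c^5$, and
$$F_c^6=(1+\beta_5)\kappa\big[W_c^2V_5+W_c(\rho^2V_6-W_cV_5)\big](1,\sigma)^T=\alpha_6W_c(\iota_6v_6,0).$$

We proceed by induction. Let $6\le k<T+5$, and assume the following:

- (4.11) holds at times $k-1$ and $k$, and $h^k=0$;
- $0\le r^k\le2F_r^{k-1}$;
- $r^k$ is constant on the first $m$ coordinates of layer $k+1$.

All three hold for $k=6$. For the last one, note that $F_r^5$ equals $\kappa\rho^4B_2v_5$ on layer 7.

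By (4.4), $0\le\xi_r^{k+1}\le4\delta F_r^{k-1}$. Hence
$$\beta_kF_r^{k-1}-\xi_r^{k+1}=\Theta F_r^{k-1}$$
for a diagonal matrix $\Theta$ with entries in $[\beta_k-4\delta,\beta_k]\subset[\underline\beta/2,1]$. Both $r^k$ and $F_r^{k-1}$ are constant on the first $m$ coordinates of layer $k+1$, so $\Theta$ can be taken constant there. Lemma 3.1 with $\varpi=(1+\beta_k)(1+\beta_{k-1})$ now gives
$$r^{k+1}=\big[(1+\beta_k)F_r^k-\Theta F_r^{k-1}\big]_+=\alpha_{k+1}\iota_{k+1}v_{k+1}.$$
In particular, $0\le r^{k+1}\le2F_r^k$, and $r^{k+1}$ vanishes on layer $k+2$.

The machine has not halted after $k-5$ steps, so $F_h^{k-1}=F_h^k=0$ and $h^{k+1}=0$. Finally, all stages vanish at time $k+1\ge7$, which gives (4.11) at that time. □

**Theorem 4.2** (Convergence with extrapolation) *For every sufficiently small $\kappa>0$, there are $C>0$ and $\eta\in(0,1)$ such that every extrapolated run has the following properties.*

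(i) *For all $k\le T$, $\ \|x^k-x^{\rm sad}\|\le C2^{-k}$ and $\|x^k-x^{\min}\|\ge\frac12h^\circ\sqrt N$.*

(ii) *If $T<\infty$, then $\|x^k-x^{\min}\|\le C\eta^{k-CT}$ for all $k\ge0$.*

*Proof* (i) By Lemma 4.4 and Proposition 4.2, $\bar h^k=o(1)$ for $k\le T$. The second estimate follows by comparing with the switches of $x^{\min}$.

Let $a_k$ be the Euclidean distance between the anchors of $x^k$ and those of $x^{\rm sad}$. For $7\le k\le T+5$, Proposition 4.2 and $\alpha_k\le(2\rho^2)^{k-5}$ give $\|x^k-x^{\rm sad}\|\le a_k+C4^{-k}$. By (3.3) and (4.4),
$$a_{k+1}\le\rho(2a_k+a_{k-1})+2\delta\|x^k-x^{\rm sad}\|\le\tfrac18(a_k+a_{k-1})+C4^{-k}.$$
By boundedness and induction, $a_k\le C2^{-k}$ after enlarging $C$. This proves (i).

(ii) We first choose $\kappa$. Let $\vartheta=\delta^3/12000$. If $\kappa=0$, the core of an extrapolated run vanishes for all $k\ge3$, and the preceding argument gives $\|x^k-x^{\rm sad}\|\le C2^{-k}$ for all $k$. Hence there is $k_*\ge7$ such that $E_{k_*}\le\Psi(x^{\rm sad})+\vartheta/2$ for all extrapolated runs with $\kappa=0$.

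The matrix $W$ is a polynomial in $\kappa$, the iterates are uniformly bounded, and $\nabla g_s$ is Lipschitz on $\mathcal B$. For the same $(x^0,\xi^1,\sigma,\{\beta_k\})$, the first $k_*$ iterates therefore differ from those with $\kappa=0$ by at most a fixed multiple of $\kappa$. For small $\kappa$, every extrapolated run thus satisfies
$$E_{k_*}\le\Psi(x^{\rm sad})+\vartheta,\qquad h^k\le\tfrac13\quad(3\le k\le k_*).\tag{4.12}$$

Now let $T<\infty$, $k_0=T+5$ and $\phi_k=F_h^k$. Proposition 4.2 gives
$$\phi_{k_0-1}=0=h^{k_0},\qquad\phi_{k_0}\ge2\kappa\alpha_{k_0}\ge\kappa^2\rho^{2T}.$$
For $k\ge k_0$ the stages vanish and the ring is nonnegative, so $\phi_k\ge(1-\delta/2)h^k$.

Suppose that $k\ge k_0$, $\phi_k\ge\phi_{k-1}\ge0$ and $\phi_{k-1}\le h^k\le\frac13$. These conditions hold at $k_0$. By (4.6) and $\beta_k\ge\frac34\delta$,
$$h^{k+1}=\phi_k+\beta_k(\phi_k-\phi_{k-1})+\psi_{x^k}(h^k)\ge\big(1+\tfrac34\delta\big)\phi_k.$$
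Since $(1-\frac\delta2)(1+\frac34\delta)\ge1+\frac\delta8$, we obtain
$$\phi_{k+1}\ge\big(1+\tfrac\delta8\big)\phi_k,\qquad h^{k+1}\ge\big(1+\tfrac\delta8\big)h^k.$$
The conditions therefore persist until the first time $k'>k_0$ with $h^{k'}>\frac13$. The lower bound on $\phi_{k_0}$ shows that $k'\le CT$.

At that time,
$$d_{k'}\ge h^{k'}-h^{k'-1}\ge\frac{\delta}{8+\delta}h^{k'}\ge\frac\delta{27}.$$
By (4.12), $k'>k_*$. Hence (4.1) gives
$$E_{k'+1}\le E_{k_*}-\tfrac\delta8\big(\tfrac\delta{27}\big)^2\le\Psi(x^{\rm sad})-\vartheta.$$
Lemma 4.3, applied at time $k'+1$, completes the proof. □

## 5 Lower bounds for DC regularized least squares problems

We now return to the two problems of the introduction.

**Theorem 5.1** *Consider (1.2) or (1.3) with positive rational $\lambda$ and $\epsilon$. Let $\underline\beta\in(0,1)$ be rational and let $R>0$. Then there exist a rational matrix $A$ of full column rank, rational vectors $b^0,b^1$, points $x^{\rm sad},x^{\min}$, and constants $C>0$, $\eta\in(0,1)$ with the following properties.*

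*Let $f(x)=\frac12\|Ax-b\|^2$ with $b=b^0+\sigma b^1$ and $\sigma\in[0,1]$. Let $\{x^k\}$ be generated by (1.4) with $L=\lambda_{\max}(A^TA)$, any $\|x^0\|\le R$, and any choice of subgradients.*

(i) *The only stationary points of $\Psi$ are the strict saddle point $x^{\rm sad}$ and the global minimizer $x^{\min}$. Both $\Psi$ and $H$, for every $\mu>0$, have KL exponent $1/2$.*

(ii) *If $\beta_k\equiv0$, then $\|x^k-x^{\min}\|\le C\eta^k$ for all $k$.*

(iii) *Let $\sigma\in\Sigma$, $\beta_0,\beta_1\in[0,1]$, and $\beta_k\in[\underline\beta,1]$ for $k\ge2$. Then*
$$\|x^k-x^{\rm sad}\|\le C2^{-k}\quad\text{and}\quad\|x^k-x^{\min}\|\ge1\qquad\text{for all }k\le T(\sigma).$$
*If $T(\sigma)<\infty$, then also $\|x^k-x^{\min}\|\le C\eta^{k-CT(\sigma)}$ for all $k$.*

*Proof* Let $\Lambda,\varsigma>0$. Replace each function $\varphi\in\{f,g_n,g_s\}$ of Sect. 3 by $\Lambda\varphi(\cdot/\varsigma)$, and replace $L=1$ by $\Lambda/\varsigma^2$. This multiplies the iterates and the stationary points by $\varsigma$. It changes $H$ only by a positive factor, a linear change of variables and the value of $\mu$.

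Case I with $(\Lambda,\varsigma)=(\lambda,1)$ gives (1.2). Case II with $(\Lambda,\varsigma)=(\lambda\delta,\epsilon\delta)$ gives (1.3). Take $R_0=R$ in Case I and $R_0=R/\epsilon$ in Case II. Then every starting point of norm at most $R$ corresponds to a run.

After scaling, the lower bound in Theorem 4.2(i) is at least $\sqrt N/2$ in Case I, and it equals $\epsilon\sqrt N/2$ in Case II. Choose $N$ so large that this bound is at least one and Sect. 4 applies. Then choose a small rational $\kappa>0$.

The matrix $\tilde Q=\Lambda\varsigma^{-2}Q$ is rational and positive definite. By symmetric Gaussian elimination, $\tilde Q=\sum_{i=1}^nq_iw_iw_i^T$ with rational $q_i>0$ and rational vectors $w_i$. Each $q_i$ is a sum of four rational squares, by Lagrange's theorem. Hence $\tilde Q=A^TA$ for some $A\in\mathbb Q^{4n\times n}$.

Put $b=\Lambda\varsigma^{-1}A\tilde Q^{-1}c$. This is a rational affine function of $\sigma$, and $\frac12\|Ax-b\|^2$ differs from the rescaled $f$ by a constant. The assertions now follow from Proposition 4.1 and Theorems 4.1 and 4.2. □

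For a halting input, (iii) shows that the number of iterations needed to come within distance $\frac12$ of the limit lies between $T(\sigma)$ and a fixed multiple of $T(\sigma)$.

**Corollary 5.1** *Fix the data of Theorem 5.1. Consider the vectors $b=b^0+\sigma b^1$ with $\sigma\in\Sigma$, and the sequences described in Theorem 5.1(iii).*

(i) *The limit depends only on $b$. No algorithm decides from $b$ whether it is the global minimizer.*

(ii) *Let $\varphi:\mathbb N\to\mathbb N$ be computable, and let $\ell(b)$ be the bit length of $b$. There are infinitely many $b$ for which all these sequences converge to $x^{\min}$, but $\|x^k-x^{\min}\|\ge1$ for every $k\le\varphi(\ell(b))$.*

(iii) *Each of these sequences satisfies (1.7) for some constants. However, no algorithm computes from $b$ a rational triple $(c_1,k_1,\eta)$, with $\eta\in(0,1)$, for which (1.7) holds for at least one of them.*

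*Proof* The vector $b$ is computable from the input of the machine, and the limit is $x^{\min}$ exactly when $T(\sigma)<\infty$. This proves (i).

If (ii) failed, then $T(\sigma)<\varphi(\ell(b))$ for all but finitely many halting inputs. Halting would then be decidable.

For (iii), the first claim follows from Theorem 5.1(iii). Given a valid triple, compute an integer $k>k_1$ with $c_1\eta^k<1$. By Theorem 5.1(iii), either $T(\sigma)<k$ or $T(\sigma)=\infty$. Running the machine for $k$ steps would decide which. □

**Remark 5.1** (i) In (1.5) with $t_0\ge1$, we have $t_k\le t_{k-1}+a$, and $t_{k-1}\ge a+1$ for $k\ge2$. Hence
$$\frac a{2a+1}\le\frac{t_{k-1}-1}{t_{k-1}+a}\le\beta_k<1\qquad(k\ge2).$$
The single matrix obtained for $\underline\beta=\frac14$ therefore works for all $a\ge\frac12$, $t_0\ge1$, $\omega\in(0,1]$ and $2\le K\le\infty$. This includes the values $(a,t_0,\omega,K)=(0.8,5,0.98,500)$ used in [9]. Smaller values of $a$ are covered by a smaller $\underline\beta$. Adaptive and random rules are covered as long as $\beta_k\in[\underline\beta,1]$ for $k\ge2$.

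(ii) The starting point and the extrapolation parameters can be perturbed freely within the stated ranges, but the data cannot. Strict complementarity fails at $x^{\rm sad}$ on every core coordinate. For this reason there is no conflict with the avoidance results of [5], which concern active strict saddle points.

(iii) The dimension is fixed but very large, and the simulation uses exact arithmetic. The example limits what can be proved about (1.4). It makes no prediction about random instances such as those tested in [9].

## 6 Conclusion

We have shown that the linear rate (1.7) of EPDCA has no computable version on the $\ell_{1-2}$ and logarithmic regularized least squares problems. This holds for a fixed matrix and an objective with only two stationary points. It holds simultaneously for all starting points in a prescribed ball and all extrapolation parameters in $[\underline\beta,1]$ from $k=2$ on. On the same problems, PDCA converges to the global minimizer at a uniform linear rate, so the loss caused by extrapolation has no computable bound either.

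Our proof needs $\beta_k$ to stay away from zero, because a step without extrapolation sends the pulse backward as well as forward. We do not know whether the restart schemes of [21], which reset $\beta_k$ to zero, admit computable constants on these two problems.
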